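# SAME CYCLE, EVERY SYSTEM: HOW MUCH SWITCHING SINGLE-ACTUATOR DATA NEED TO DETERMINE COMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A collector that engages one actuator at a time must switch among actuators to learn how they act together. In a linear switched class with $m$ actuators, Anonymous (2026) showed that a history may have to engage all $m$ of them, and gave a certificate for checking a finished dataset. We determine how much switching guarantees that the certificate holds. With $n$ position coordinates, $b$ independent inputs, and mass-proportional damping, the shortest schedule that serves every system has exactly $m(n-b+1)$ segments. One cyclic history attains this length for almost all durations and inputs, and resets cannot shorten it. On the background of the earlier counterexample, the exact length is $m^2-m+1$, where the earlier lower bound was $m$. For arbitrary damping we determine the length within a factor $1+1/m$. Cyclic collection also needs no more response measurements than a collector that can restore arbitrary states. Finally, fixing the durations and inputs for all systems at once raises the cost to $\Omega(m^2n^2)$ segments.

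## 1 INTRODUCTION

A compositional world model is trained on actuators acting alone and queried on actuators acting together. Even when their effects add, each effect has to be known at the states that the combination reaches. A physical collector can visit those states only by letting some actuators prepare them for others. This leads to a question of budget: *how much switching does it take to determine every composition?*

Anonymous (2026) studied this setting in a linear switched class. Their Theorem 1 gives two systems that no history can separate unless it engages all $m$ actuators. Their Theorem 2 is a necessary and sufficient certificate on the observed positions. Neither theorem provides a schedule that meets the certificate on an unknown system, or bounds the length of such a schedule. We ask what a schedule must contain, whether a schedule of that length is enough, and whether the durations and inputs can be fixed as well.

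For the first question we relabel the chain construction of Anonymous (2026). Every order of switches up to a given length turns out to be indispensable for some system, and counting these orders gives a lower bound.

For the second question we follow a single history that cycles through the actuators. Reachability alone does not settle it, because the positions observed under *each* actuator must span the reachable directions, and all of them come from one trajectory. We prove that every cycle reveals a new direction to every actuator until none is left. Under mass-proportional damping, a cycle either reveals two directions or catches up with everything that the schedule could have reached so far. This dichotomy meets the lower bound exactly.

For the third question we use a sign symmetry to construct a system that defeats any short experiment fixed in advance.

**Contributions.** (1) We raise the necessary number of segments from $m$ to order $mn$ (Section 3). (2) We prove that cyclic collection attains this bound exactly under mass-proportional damping and within a factor $1+1/m$ in general, and that it can also attain the minimal number of response measurements (Section 4). (3) We show that a fully fixed experiment needs quadratically more segments (Section 5).

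## 2 PROBLEM SETTING

**The linear switched class.** As in Anonymous (2026), the dynamics are

$$M\ddot x+C\dot x+\Big(A+\sum_{j=1}^m q_j(t)S_j\Big)x=Bu(t),\qquad q(t)\in\{0,1\}^m,\quad x\in\mathbb R^n. \tag{1}$$

The background $M\succ0$, $C\succeq0$, $A\succ0$, $B$ is known. The symmetric effects are unknown and satisfy $0\preceq S_j\preceq L_jI$ with known caps. Throughout,

$$m\ge2,\qquad b=\operatorname{rank}B\ge1,\qquad d=n-b.$$

Damping is *proportional* if $C=cM$ for some $c\ge0$. This includes undamped systems and the constructions of Anonymous (2026), which have $M=C=A=I$.

**Schedules and records.** In *mode* $j\in[m]$ only actuator $j$ is engaged, and in mode $0$ none is. A *segment* is a time interval spent in one mode. A *history* is a finite sequence of segments that starts from rest and carries the state across switches. Its *schedule* is the word formed by its modes. Its *record* consists of the switching signal, the input, and the exact position trajectory.

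By (1), a record reveals $S_jx$ at every position $x$ visited in mode $j$. We write $U_j$ for the span of the positions at which actuator $j$ is observed. Data *determine composition* if all effects compatible with them and with the caps give the same trajectory from rest, for every input and every signal $q$. This is the property characterised by the earlier certificate.

A finite list of schedules, one per history, is *sufficient* for a class of systems if, for each system in the class, some durations and inputs yield records that determine composition. Its *length* is the total number of segments.

**Reachable directions.** Put $S_0=0$, $K_l=M^{-1}(A+S_l)$, $z=(x,v)$ with $v=\dot x$, and $Pz=x$. In mode $l$ the state obeys $\dot z=F_lz+Gu$, where

$$F_l=\begin{pmatrix}0&I\\-K_l&-M^{-1}C\end{pmatrix},\qquad G=\begin{pmatrix}0\\M^{-1}B\end{pmatrix}.$$

Let $\mathcal R$ be the smallest subspace that contains $\operatorname{range}G$ and is invariant under $F_0,\dots,F_m$. It is the span of the states reached by histories (Anonymous, 2026, Appendix B.2). Set $X=P\mathcal R$ and $n_*=\dim X$. We use the following form of the certificate, proved again in Appendix A.

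**Lemma 1 (Coverage).** *If $X\subseteq U_j$ for every $j$, the data determine composition. If $X\not\subseteq U_j$ for some $j$ with $S_j\prec L_jI$, they do not.*

## 3 WHAT A SCHEDULE MUST CONTAIN

Call a word *alternating* if adjacent letters differ. Subsequences need not be contiguous.

**Theorem 1 (Every alternating word is needed).** *Let $w=l_1\cdots l_d\,j$ be an alternating word over $\{0,\dots,m\}$ with $j\ne0$. There are two systems of the form (1), with $M=C=I$, $B=[e_1,\dots,e_b]$, and $\mathcal R=\mathbb R^{2n}$, that differ only in $S_j$ and have these properties:*

*(a) every history whose schedule does not contain $w$ as a subsequence has the same record in both, whatever its durations and inputs;*

*(b) their responses to a unit step with every actuator engaged differ;*

*(c) $A=I$ if $w$ does not contain $0$.*

*Consequently, a sufficient list has length at least $m(d+1)$ for the class with proportional damping, and at least $(m-1)d+m$ for the class with $M=C=A=I$.*

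In the construction (Appendix B), link $i$ of a chain transmits motion only in mode $l_i$, and the two systems differ in how actuator $j$ acts on the last coordinate. For $n=m$, $b=1$, and $w=1\,2\cdots m$, this is the chain of Anonymous (2026) up to diagonal terms. A collector that does not know the labels of the links has to accommodate all of them. Words containing $0$ show that it may also have to disengage every actuator.

## 4 CYCLIC COLLECTION AT THE MINIMAL BUDGET

### 4.1 PROTOCOL

Let $\Lambda=\{0,\dots,m\}$. If both $C$ and $A$ are multiples of $M$, one may take $\Lambda=[m]$ instead. Put $p=|\Lambda|$. The *cyclic schedule* of length $N$ runs through $\Lambda$ periodically in increasing order, with its phase chosen so that it ends in $1,2,\dots,m$.

Each segment consists of $2n$ steps, and each step has a positive duration and a constant input. These durations and inputs form the *design*. "Almost every" refers to Lebesgue measure. A property of almost every design therefore holds with probability one when, for example, durations are uniform in $[1,2]$ and input coordinates are uniform in $[-1,1]$, all independently. The protocol uses no resets, no feedback, and no knowledge of the effects.

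### 4.2 THE NUMBER OF SEGMENTS

Take $m=n=3$, $b=1$, and $M=C=A=I$. The schedule $3,1,2,3,1,2,3$ contains all twelve alternating words of length three over $\{1,2,3\}$, and no shorter schedule does. The next theorem shows that these seven segments serve every choice of effects, whether or not the effects form a chain.

**Theorem 2 (One cyclic history determines composition).** *Fix a system of the form (1). Suppose that either*

*(a) $N\ge pd+m$, or*

*(b) damping is proportional and $N\ge(p-1)d+m$.*

*Then, for almost every design on the cyclic schedule of length $N$, we have $U_j=X$ for every $j\in[m]$. In particular, the record determines composition.*

Together with Theorem 1, this gives the budget.

**Corollary 1 (Minimal length).** *For given $m$, $n$, and $b$, the minimal length of a sufficient list is as follows. In each case a single cyclic history attains the upper bound.*

| Class | Minimal length |
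|---|---|
| $C$ and $A$ multiples of $M$ | exactly $(m-1)(n-b)+m$ |
| $C$ a multiple of $M$ | exactly $m(n-b+1)$ |
| All systems (1) | between $m(n-b+1)$ and $m(n-b+1)+(n-b)$ |

For $n=m$ and $b=1$, the first row gives $m^2-m+1$.

The proof (Appendix C) exploits periodicity. By analyticity, a rank calculation may use zero and negative durations. One extra cycle then allows any earlier segment to be undone and replaced. If a cycle reveals nothing, this argument propagates back to the start of the history and shows that nothing was left to reveal. Part (b) also uses the fact that a segment reveals a velocity as well as a position.

### 4.3 THE NUMBER OF RESPONSE MEASUREMENTS

A collector may retain only finitely many *probes*, that is, pairs $(x,S_jx)$. These are the data on which the earlier certificate is stated. With state restoration, one could probe each actuator on a basis of $X$. A cyclic history does equally well.

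**Theorem 3 (Cyclic collection matches state restoration).** *Fix a system (1), with arbitrary damping, and a cyclic schedule in which every actuator has at least $n_*$ segments. For almost every design, the positions at the ends of the first $n_*$ segments of each actuator form a basis of $X$. These $mn_*$ probes determine composition. If $S_j\prec L_jI$ for all $j$, no smaller set of probes does, wherever they are placed.*

## 5 FIXED AND ADAPTIVE DESIGNS

The exceptional designs in Theorem 2 depend on the system. At budgets of order $mn$, this dependence cannot in general be removed.

**Theorem 4 (Fixed designs need quadratically more switching).** *Let $n\ge2$, $M=C=A=I$, $B=e_1$, and $L_j=1$. Suppose that finitely many histories, with schedules, durations, and inputs all fixed in advance, determine composition for every choice of effects. Then they contain at least*

$$\tfrac12\,m(m-1)\lfloor n^2/4\rfloor$$

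*segments.*

On the same background, a random design succeeds on each system with $(m-1)(n-1)+m$ segments. Adaptivity offers no comparable further saving over the class (1). Appendix E gives a system on which every choice of histories needs at least $m\lceil d/2\rceil$ segments.

## 6 DISCUSSION AND LIMITATIONS

For damping that is not proportional, our bounds differ by $n-b$ segments, and we have not closed this gap. The sharper count uses proportionality only through Lemma 5. The exact lengths concern schedules chosen in advance for a whole class. For adaptive collectors we obtain only the order of the worst case.

All results assume exact observations and at most one engaged actuator during collection. They concern rank and give no bound on conditioning. As Anonymous (2026) observed, the signal passed along a long chain can be too small to measure.

## 7 RELATED WORK

**Compositional data.** The model, the certificate, the chain construction, and the idea of carrying the state across switches are due to Anonymous (2026), who also observed numerically that reversing the order of actuators hides their chain. Sevi & Laulainen (2026) study static responses whose interaction terms require joint measurements.

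**Switched systems.** Sun et al. (2002) characterise the reachable subspace, and Xie & Wang (2002) show that one switching sequence realises it. Mason & Girard (2025) study the minimal length of such sequences in discrete time. These results vary the input to reach different endpoints, whereas Theorem 2 needs one trajectory to span $X$ separately in every actuator mode. Petreczky & Bako (2011) construct one identifying input for reversible discrete-time systems, in the harder setting of partial observation. It tests exponentially many mode words and physically undoes each test. We borrow the idea of undoing, but use it only inside a rank argument.

**Experiment design.** Sontag (2002) shows that $2r+1$ generic experiments suffice for an analytic model with $r$ parameters. Boullé et al. (2026) prove a zero–one law under which either no input identifies an analytic dictionary model or almost every input does. We use the same analyticity principle, and our task is to decide which alternative holds at a given length. Shortest experiments for systems without switching are studied by Camlibel et al. (2024) and Peregudin & Dinh (2026).

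**Proof ideas.** Theorem 3 is a switched analogue of the independent state sequence in Hautus's (1977) proof of Heymann's lemma. Lemma 6 is modelled on Palatini's lemma, by which a secant variety that gains only one dimension is a linear space (see Ådlandsvik, 1987). Using the Borsuk–Ulam theorem against non-adaptive measurements is standard (see Ullrich, 2026).

## 8 CONCLUSION

To determine composition on an unknown system, a schedule must allow motion to pass through the modes in every possible order. Under proportional damping, the shortest cycle that does so is already enough. One state-carrying history with random durations and inputs therefore meets the composition certificate with the fewest segments that any schedule fixed in advance can guarantee.

## REFERENCES

Bjørn Ådlandsvik. Joins and higher secant varieties. *Mathematica Scandinavica*, 61:213–222, 1987.

Anonymous. Same states, different actuators: What single-actuator data must cover for compositional world models. Submission to ICLR 2027, 2026.

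Nicolas Boullé, Diana Halikias, Samuel E. Otto, and Alex Townsend. A zero-one law for one-shot system identification. arXiv:2607.15832, 2026.

M. Kanat Camlibel, Henk J. van Waarde, and Paolo Rapisarda. The shortest experiment for linear system identification. arXiv:2407.12509, 2024.

M. L. J. Hautus. A simple proof of Heymann's lemma. *IEEE Transactions on Automatic Control*, 22:885–886, 1977.

Paolo Mason and Antoine Girard. Controllable sequences of minimal length for discrete-time switched linear control systems. arXiv:2507.04731, 2025.

Jiří Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

Alexey Peregudin and Ngoc Tuan Dinh. Minimal experiments for robust stabilization: Information, spectral geometry, and duration. arXiv:2610.02187, 2026.

Mihály Petreczky and Laurent Bako. On the notion of persistence of excitation for linear switched systems. arXiv:1103.1349, 2011.

Harry Sevi and Joonatan E. M. Laulainen. Stable but hidden: Identifiability and experimental design under missing compositional support. arXiv:2611.30070, 2026.

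Eduardo D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.

Zhendong Sun, Shuzhi S. Ge, and Tong Heng Lee. Controllability and reachability criteria for switched linear systems. *Automatica*, 38:775–786, 2002.

Mario Ullrich. A Borsuk-Ulam theorem for adaptive continuous measurements. arXiv:2610.33781, 2026.

Guangming Xie and Long Wang. Necessary and sufficient conditions for controllability of switched linear systems. In *American Control Conference*, 2002.

## A PRELIMINARIES

**Proof of Lemma 1.** Every generator $F_0+\sum_jq_j(F_j-F_0)$ preserves $\mathcal R$, so every true trajectory from rest has its positions in $X$. If $X\subseteq U_j$ for all $j$, compatible effects agree with the true ones on $X$. The true trajectory then solves every compatible equation, and uniqueness gives the first claim.

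For the second claim, choose $a\perp U_j$ that is not orthogonal to $X$. For small $\varepsilon>0$, the effect $S_j+\varepsilon aa^\top$ respects the cap and reproduces the data. Some history ends at a position with $a^\top x\ne0$. Append a segment of mode $j$ to it. If both systems had the same trajectory, subtracting their equations would give $a^\top x=0$ on that segment, which contradicts continuity. ∎

**Proportional damping.** If $C=cM$, direct multiplication gives

$$(F_l^2+cF_l)(x,v)=-(K_lx,K_lv).$$

Every polynomial in $F_l$ is a linear combination of the matrices $(F_l^2+cF_l)^k$ and $(F_l^2+cF_l)^kF_l$. Hence

$$\operatorname{span}\{Pe^{tF_l}(x,v):t\in\mathbb R\}=\operatorname{span}\{K_l^kx,\ K_l^kv:k\ge0\}. \tag{2}$$

Since also $(F_l+cI)(0,\beta)=(\beta,0)$, we obtain the following product structure.

**(P)** For any nonempty set of modes, the smallest subspace containing $\operatorname{range}G$ and invariant under their $F_l$ is $W\times W$. Here $W$ is the smallest subspace containing $\operatorname{range}(M^{-1}B)$ and invariant under their $K_l$.

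In particular, $\mathcal R=X\times X$. If $A$ is also a multiple of $M$, then $K_0$ is scalar and mode $0$ can be omitted. Thus, for either permitted choice of $\Lambda$, a subspace that contains $\operatorname{range}G$ and is invariant under $F_l$ for all $l\in\Lambda$ contains $\mathcal R$.

## B PROOF OF THEOREM 1

**Construction.** For $i\in[d]$, let $f_i=e_{b+i-1}+e_{b+i}$, and put $H_l=\sum_{i:\,l_i=l}f_if_i^\top$. Since $w$ alternates, the vectors in each sum have disjoint supports, so $0\preceq H_l\preceq2I$. The first system has

$$A=I+H_0,\qquad S_l=2I-H_0+H_l\quad(l\in[m]).$$

The second replaces $S_j$ by $S_j+e_ne_n^\top$. Both respect the caps $L_l=5$, and (c) holds. In either system, $K_l$ has the same off-diagonal entries as $H_l$ for every $l\in\{0,\dots,m\}$. Applying $K_{l_1},\dots,K_{l_d}$ in turn and using (P) shows that $X$ contains $e_{b+1},\dots,e_n$. Hence $\mathcal R=\mathbb R^{2n}$.

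**Equal records.** Match the letters $l_1,\dots,l_d$ greedily along the schedule. Consider a segment of mode $l$ after which $i<d$ letters have been matched. Then $l\ne l_{i+1}$. This follows from alternation if the segment matched $l_i$, and from the greedy rule otherwise. Hence $K_l$ preserves $\operatorname{span}(e_1,\dots,e_{b+i})$. By induction over segments, position and velocity lie in this subspace throughout the segment, so $x_n=0$ there.

If the schedule omits $w$, every segment of mode $j$ is of this kind, because $j\ne l_d$. (For $d=0$, there is no segment of mode $j$.) The term $e_ne_n^\top$ therefore never exerts a force, which proves (a).

**Different all-on responses.** With every actuator engaged, the stiffness matrix is tridiagonal. Its entry on link $i$ is $1$ if $l_i\ne0$ and $1-m$ if $l_i=0$, so it is nonzero. Coordinates below $b$ are uncoupled. Apply a unit step in input $b$. If the two responses agreed, subtracting the equations would give $x_n\equiv0$. Rows $n,n-1,\dots,b+1$ would then give $x_{n-1}\equiv\dots\equiv x_b\equiv0$, and row $b$ would read $0=1$. This proves (b).

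**Counting segments.** Use the alphabet $\{0,\dots,m\}$ for the first class and $[m]$ for the second, and let $p$ be its size. By (a)–(c), the concatenation of a sufficient list contains every alternating word of length $d+1$ over this alphabet that ends in an actuator.

Read the concatenation backwards and build such a word from its end. First choose the actuator whose first appearance comes latest, which consumes at least $m$ letters. Then, $d$ times, choose among the $p-1$ letters different from the previous choice the one whose next appearance comes latest. Each of these choices consumes at least $p-1$ letters. Greedy matching finds a subsequence whenever one exists, so all the required appearances exist. The length is therefore at least $m+(p-1)d$. ∎

## C PROOF OF THEOREM 2

Fix an actuator $j$, and extend the cyclic schedule to an infinite $p$-periodic word $\sigma_1\sigma_2\cdots$. A *visit* is an index $r$ with $\sigma_r=j$.

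### C.1 MOVES AND DESIGNS

Let $\mathcal R_l$ be the smallest $F_l$-invariant subspace containing $\operatorname{range}G$. An *$l$-move* is a map

$$z\longmapsto e^{tF_l}z+\xi,\qquad t\in\mathbb R,\quad\xi\in\mathcal R_l.$$

The $l$-moves form a group under composition. Let $h=(h_1,h_2,\dots)$, where $h_s$ is a $\sigma_s$-move, and set $z_0=0$ and $z_s=h_s(z_{s-1})$. Define

$$O(z)=\operatorname{span}\{Pg(z):g\text{ a }j\text{-move}\},\qquad V_r(h)=\sum_{\text{visits }i\le r}O(z_i).$$

The space $O(z)$ is unchanged when a $j$-move is applied to $z$. It contains both components of $z=(x,v)$, since $v=PF_jz$. It also contains $P\mathcal R_j\supseteq\operatorname{range}(M^{-1}B)$. All states $z_s$ lie in $\mathcal R$, so $V_r(h)\subseteq X$.

Each quantity below involves finitely many moves. Their parameters $(t,\xi)$ range over a Euclidean space, to which "almost everywhere" (a.e.) refers. A nonzero real-analytic function on a connected open set vanishes only on a null set. Applying this to minors shows that a subspace spanned by analytic vector functions has its maximal dimension a.e. Two nested subspaces of this kind are therefore either equal a.e. or different a.e. Put

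$$\rho_r=\max_h\dim V_r(h).$$

**Lemma 2 (From moves to designs).** *A design determines moves $h$ that reproduce its states at the ends of segments. A nonzero analytic function of the move parameters is nonzero at almost every design. For almost every design, the positions in each visit $i$ span $O(z_i)$.*

*Proof.* By variation of constants, a segment of mode $l$ acts as an $l$-move whose parameters are analytic in the design. If all its steps have duration $\tau$ and its inputs are $u_1,\dots,u_{2n}$, then

$$t=2n\tau,\qquad \xi=\Gamma_\tau\sum_{k=1}^{2n}e^{(2n-k)\tau F_l}Gu_k,\qquad \Gamma_\tau=\int_0^\tau e^{\eta F_l}\,d\eta.$$

For small $\tau>0$, the matrix $\Gamma_\tau$ maps $\mathcal R_l$ bijectively to itself, and $F_l$ is a polynomial in $e^{\tau F_l}$. By the Cayley–Hamilton theorem, $\xi$ then ranges over all of $\mathcal R_l$. Designs thus realise a nonempty open set of move parameters. A nonzero analytic function of these parameters is consequently a nonzero analytic function of the design.

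For the last claim, note that $2n-1\ge b$. For almost every design, the vectors $G(u_{k+1}-u_k)$ in visit $i$ therefore span $\operatorname{range}G$. Let $U\subseteq O(z_i)$ be the span of the positions in that visit, and measure time from its start. The position on step $k$ extends to an analytic function $x^{[k]}:\mathbb R\to U$. If step $k$ ends at time $\tau_k$, then

$$x^{[k+1]}(t)-x^{[k]}(t)=P\int_0^{t-\tau_k}e^{\eta F_j}G(u_{k+1}-u_k)\,d\eta.$$

Differentiating repeatedly gives $P\mathcal R_j\subseteq U$. Since $x^{[1]}(t)-Pe^{tF_j}z_{i-1}\in P\mathcal R_j$, we obtain $U\supseteq O(z_{i-1})=O(z_i)$. ∎

It now suffices to prove that $\rho_r=n_*$ at the last visit $r\le N$.

### C.2 WHAT THE SCHEDULE CAN REACH

Let $Y_s$ be the span of $z_s(h)$ over all $h$, and let $T_s=PY_s$. For $s\ge1$, define

$$\varphi(s)=\min\Big\{n_*,\ b+\Big\lfloor\frac{s-1}{p-1}\Big\rfloor\Big\}.$$

**Lemma 3 (Growth of the reachable span).** *Let $s\ge1$. If $T_s=T_{s+p-1}$, then $T_s=X$. Consequently, $\dim T_s\ge\varphi(s)$.*

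*Proof.* For $i\ge1$, the space $Y_i\subseteq\mathcal R$ contains $Y_{i-1}$ and $\mathcal R_{\sigma_i}$, and it is $F_{\sigma_i}$-invariant. Put $Y=Y_{s+p-1}$. For $s\le i<s+p-1$,

$$(F_{\sigma_{i+1}}-F_{\sigma_i})Y_i\subseteq Y_{i+1}\subseteq Y.$$

The vector $(F_{\sigma_{i+1}}-F_{\sigma_i})z$ depends only on $Pz$, and $PY_i=PY$ by hypothesis. Each of these differences therefore preserves $Y$. Since $F_{\sigma_{s+p-1}}$ preserves $Y$, so does $F_l$ for every $l\in\Lambda$. Hence $Y=\mathcal R$ and $T_s=X$.

Finally, $\dim T_1\ge b$, and the dimension grows at least once in every $p-1$ segments until it equals $n_*$. ∎

### C.3 EVERY CYCLE REVEALS A DIRECTION

For a visit $r$ and $0\le s\le r$, let $E_{s,r}(h)$ be the sum of the spaces $V_r(h')$ over all $h'$ that share the first $s$ moves of $h$. It depends only on $h_1,\dots,h_s$ and is spanned by analytic functions of their parameters. These spaces interpolate between one history and all histories:

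$$V_r=E_{r,r}\subseteq E_{r-1,r}\subseteq\dots\subseteq E_{0,r}=T_r.$$

They also satisfy $E_{s,r}\subseteq E_{s,r+p}$.

**Lemma 4 (Undoing a move).** *Let $r$ be a visit and $1\le s\le r$. For every $h$,*

$$E_{s-1,r}\subseteq E_{s,r+p}. \tag{3}$$

*If equality holds a.e., then both sides equal $X$ a.e.*

*Proof.* Let $h'$ share the first $s-1$ moves of $h$. Because $\sigma$ has period $p$, the sequence

$$h''=(h_1,\dots,h_s,\ \underbrace{\mathrm{id},\dots,\mathrm{id}}_{p-1},\ h'_s\circ h_s^{-1},\ h'_{s+1},\dots,h'_r)$$

consists of moves of the correct modes. It satisfies $z_i(h'')=z_i(h')$ for $i<s$, and $z_{i+p}(h'')=z_i(h')$ for $s\le i\le r$. Thus $V_r(h')\subseteq V_{r+p}(h'')\subseteq E_{s,r+p}(h)$, which proves (3).

We prove the second claim by induction on $s$. Suppose that equality holds a.e. By Fubini's theorem, for almost every $(h_1,\dots,h_{s-1})$, the inclusion $V_{r+p}(h)\subseteq E_{s-1,r}$ holds for almost every $h_s$ and all later moves. Its right side does not depend on $h_s$. By continuity of the spanning vectors, the inclusion holds for every $h_s$. Hence

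$$E_{s-1,r+p}=E_{s-1,r}\quad\text{a.e.} \tag{4}$$

If $s=1$, this says that $T_{r+p}=T_r$, and Lemma 3 gives $T_r=X$. If $s\ge2$, then (3) gives

$$E_{s-1,r}\subseteq E_{s-2,r}\subseteq E_{s-1,r+p}.$$

By (4), these three spaces coincide a.e. Equality thus holds a.e. in (3) with $s-1$ in place of $s$, and the induction hypothesis identifies the common space as $X$. ∎

Suppose that $\rho_{r+p}=\rho_r$. Then $V_{r+p}=V_r$ a.e., and continuity in the last $p$ moves gives $E_{r,r+p}=V_r$ a.e. Since $V_r\subseteq E_{r-1,r}\subseteq E_{r,r+p}$, Lemma 4 with $s=r$ yields $V_r=X$ a.e. We have proved that

$$\rho_{r+p}\ge\min\{n_*,\rho_r+1\}. \tag{5}$$

The first visit has $\rho_r\ge b$. Therefore

$$\rho_r\ge\min\{n_*,\,b+k-1\}\quad\text{at the $k$th visit.} \tag{6}$$

**Proof of Theorem 2(a).** The last visit is $r=N-m+j\ge pd+1$, so there are at least $d+1$ visits. By (6), $\rho_r=n_*$. Lemma 2, applied to a nonzero minor of order $n_*$, gives $U_j=X$ for almost every design. Intersect these sets of designs over $j$ and apply Lemma 1. ∎

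### C.4 A CYCLE REVEALS TWO DIRECTIONS OR CATCHES UP

In this subsection damping is proportional.

**Lemma 5 (A common line).** *Fix a state $z_*$ and a finite word of modes. Let $Z$ be the set of states obtained from $z_*$ by applying moves of these modes in order. Let $Q$ be a linear map on $\mathbb R^n$. If $Qx$ and $Qv$ are linearly dependent for every $(x,v)\in Z$, then all these vectors together span a space of dimension at most one.*

*Proof.* We use induction on the length of the word, for all $Q$ simultaneously. The empty word is immediate. Otherwise, let $l$ be the last letter, and let $Z'$ be the set obtained without it. Then $Z'\subseteq Z$, and $Z$ is closed under $l$-moves. By (P), $\mathcal R_l=W_l\times W_l$ for some subspace $W_l$.

Suppose first that $Q\beta\ne0$ for some $\beta\in W_l$. Whenever $(x,v)$ belongs to $Z$, so do $(x,v+\beta)$ and $(x+\beta,v)$. Subtracting the corresponding dependence relations gives $Qx\wedge Q\beta=0$ and $Q\beta\wedge Qv=0$. All the vectors are then multiples of $Q\beta$.

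Suppose now that $QW_l=0$. For $z=(x,v)\in Z'$, the analytic curve $y(t)=QPe^{tF_l}z$ satisfies $y\wedge\dot y=0$. Its direction is constant on any interval where it is nonzero. By analyticity, the whole curve spans a space $\ell(z)$ of dimension at most one. By (2),

$$\ell(z)=\operatorname{span}\{QK_l^kx,\ QK_l^kv:k\ge0\}.$$

Since $QW_l=0$, the map $Q$ sends both components of every state obtained from $z$ by an $l$-move into $\ell(z)$. It remains to place all the spaces $\ell(z)$ in one line.

If they are all zero, we are done. Otherwise, choose $k$ such that $(QK_l^kx,QK_l^kv)$ is not identically zero on $Z'$. These two vectors lie in $\ell(z)$, so they are dependent. The induction hypothesis for $Z'$ and $QK_l^k$ places them in a line $\ell$ that does not depend on $z$. For almost all parameters of the moves defining $z$, one of the two vectors is nonzero, and then $\ell(z)=\ell$. By continuity, $\ell(z)\subseteq\ell$ for every $z\in Z'$. ∎

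**Lemma 6 (Dichotomy).** *For every visit $r$, either $\rho_{r+p}\ge\rho_r+2$ or $\rho_{r+p}=\dim T_{r+p}$.*

*Proof.* We always have $V_{r+p}\subseteq T_{r+p}\subseteq X$. If $\rho_{r+p}=\rho_r$, then (5) gives $\rho_{r+p}=n_*$, and the second alternative holds. Assume therefore that $\rho_{r+p}=\rho_r+1$.

Let $s\in\{0,\dots,r\}$ be the least index such that $E_{s,r}=V_r$ a.e. We claim that

$$E_{s,r+p}=V_{r+p}\quad\text{a.e.} \tag{7}$$

Fix $h_1,\dots,h_s$ outside a null set, so that the space $V=E_{s,r}$ has dimension $\rho_r$ and equals $V_r$ for almost every continuation. Let $Q$ be the quotient map by $V$. Let $Z$ be the set of states $z_{r+p}$ over all continuations.

Both components of $z_{r+p}$ lie in $V_{r+p}$, and $\dim QV_{r+p}\le1$ for almost every continuation. Linear dependence is a closed condition, so $Z$ and $Q$ satisfy the hypothesis of Lemma 5 with $z_*=z_s$. Since $Z$ is closed under $j$-moves,

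$$E_{s,r+p}=V+\operatorname{span}(PZ).$$

By Lemma 5, this space has dimension at most $\rho_r+1$. It contains $V_{r+p}$, which has dimension $\rho_r+1$ a.e. This proves (7).

If $s=0$, then (7) says that $V_{r+p}=T_{r+p}$ a.e. If $s\ge1$, then the minimality of $s$, together with (3) and (7), gives

$$V_r\subsetneq E_{s-1,r}\subseteq E_{s,r+p}=V_{r+p}\quad\text{a.e.}$$

The outer dimensions differ by one, so the middle inclusion is an equality. Lemma 4 gives $V_{r+p}=X$ a.e., and again $\rho_{r+p}=\dim T_{r+p}$. ∎

**Proof of Theorem 2(b).** We show by induction over visits that $\rho_r\ge\varphi(r)$.

The first visit has $r\le p$, so $\varphi(r)\le b+1$. If $\rho_r\ge b+1$, the claim holds. Otherwise $V_r(h)=\operatorname{range}(M^{-1}B)$ for every $h$. Then $V_r=T_r$, and Lemma 3 applies.

For the induction step, $p\le2(p-1)$ gives $\varphi(r+p)\le\varphi(r)+2$. The first alternative of Lemma 6 thus preserves the claim. Under the second alternative, the claim follows from Lemma 3.

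The last visit is $r=N-m+j\ge(p-1)d+1$, so $\varphi(r)=\min\{n_*,n\}=n_*$. Lemmas 2 and 1 finish the proof as in part (a). ∎

## D PROOF OF THEOREM 3

Keep the notation of Appendix C. Let $r_1<r_2<\cdots$ be the visits, and put $y_k=Pz_{r_k}$. Suppose that, for some $0\le k<n_*$, the vectors $y_1,\dots,y_k$ are independent a.e., while $y_1,\dots,y_{k+1}$ are dependent for every $h$. Fix $h$ for which the first $k$ are independent, and let $U$ be their span.

Let $i\le k$, and let $g$ be a $j$-move. Replace $h_{r_i}$ by the $p+1$ moves

$$g\circ h_{r_i},\ \underbrace{\mathrm{id},\dots,\mathrm{id}}_{p-1},\ g^{-1}.$$

The first $k+1$ probe positions of the new sequence are $y_1,\dots,y_k$ and $Pg(z_{r_i})$, in some order. They are dependent, so $Pg(z_{r_i})\in U$. Hence $O(z_{r_i})\subseteq U$. Replacing $h_{r_{k+1}}$ by $g\circ h_{r_{k+1}}$ shows in the same way that $O(z_{r_{k+1}})\subseteq U$.

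Thus $\rho_{r_{k+1}}\le k$, whereas (6) gives $\rho_{r_{k+1}}\ge k+1$. This contradiction shows by induction that $y_1,\dots,y_{n_*}$ are independent a.e. Lemma 2 transfers the conclusion to designs. By Lemma 1, these probes determine composition, and each actuator with $S_j\prec L_jI$ needs at least $n_*$ probes. ∎

## E LOWER BOUNDS FOR FIXED AND ADAPTIVE DESIGNS

**Proof of Theorem 4.** We use the Borsuk–Ulam theorem in the following form (Matoušek, 2003): a continuous odd map from a sphere centred at the origin of $\mathbb R^D$ to $\mathbb R^{D'}$ has a zero if $D'<D$.

Fix $j$, and let $k$ be the total number of its segments. Take $S_j$ diagonal with distinct entries in $(0,1)$. Split the coordinates into consecutive blocks of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Choose a block-diagonal matrix $0\prec S^\circ\prec I$ whose blocks are tridiagonal with nonzero adjacent entries. For $l\in[m]\setminus\{j\}$, put

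$$S_l(\Theta)=S^\circ+\begin{pmatrix}0&\Theta_l\\\Theta_l^\top&0\end{pmatrix}.$$

Let $\Theta=(\Theta_l)_{l\ne j}$ range over a sphere centred at the origin of $\mathbb R^D$, where $D=(m-1)\lfloor n^2/4\rfloor$. Take its radius small enough that all effects lie between $0$ and $I$.

For each such $\Theta$ we have $X=\mathbb R^n$. Indeed, by (P), $X$ is invariant under $S_j$, so it is spanned by coordinate vectors. It contains $e_1$ and hence the whole first block. Some entry of $\Theta$ is nonzero, so it contains a coordinate of the second block, and hence that whole block.

Let $J=\operatorname{diag}(I,-I)$. Then $JS_l(\Theta)J=S_l(-\Theta)$, $JS_jJ=S_j$, and $JB=B$. Each fixed history therefore satisfies $x(t;-\Theta)=Jx(t;\Theta)$. The values of $x_n$ and $\dot x_n$ at the starts of the $k$ segments of mode $j$ thus form a continuous odd map into $\mathbb R^{2k}$.

If $2k<D$, this map has a zero. In mode $j$, the coordinate $x_n$ obeys an unforced scalar equation of second order, so for that $\Theta$ it vanishes throughout every segment of mode $j$. Then $U_j\perp e_n$, and composition is undetermined by Lemma 1. Hence $k\ge D/2$. Summing over $j$ proves the theorem. ∎

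**A bound for every collector.** With $f_i$ as in Appendix B, take $M=C=I$, $B=[e_1,\dots,e_b]$, and $A=I+\sum_{i=1}^df_if_i^\top$, so that $I\preceq A\preceq5I$. Put $S_j=5I-A$ and $L_j=5$ for every $j$. Then $S_j\prec L_jI$, and $X=\mathbb R^n$ by (P).

Since $K_j=5I$, a segment of mode $j$ that starts at $(x,v)$ has its positions in $\operatorname{span}(x,v)+\operatorname{range}B$, whatever the input. After $k$ such segments, $\dim U_j\le b+2k$. Lemma 1 therefore requires $k\ge\lceil d/2\rceil$ for each of the $m$ actuators, however the histories are chosen. ∎
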